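# ON THE PSEUDO-DIFFERENTIABILITY OF MONGE–AMPÈRE ENERGIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A polynomial on a convex set whose mixed Hessians are negative semidefinite gives rise to a convex function on any reflexive space into which the set is mapped affinely. We prove that this function is twice pseudo-differentiable (Mosco epi-differentiable) relative to the formal gradient, whenever that gradient is a continuous linear form. No continuity of the higher order terms is needed. The method gives two results on compact Kähler manifolds. First, at every probability measure $\mu$ of finite energy, the solution of the complex Monge–Ampère equation is differentiable with respect to bounded changes of density, in the energy seminorm of the linearized equation and in $L^1(\mu)$. Second, the equilibrium energy of a regular compact set has a one-sided second order expansion at every continuous weight and in every $\mathcal C^2$ direction, with a coefficient given by a linear obstacle problem.

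*Key words and phrases.* Pseudo-differentiability, Mosco-convergence, Hodge index inequality, complex Monge–Ampère equation, obstacle problem.

## 1. INTRODUCTION

Second order epi-derivatives were introduced by Rockafellar [25]. Cominetti [14] carried them to reflexive Banach spaces by means of Mosco-convergence, under the name of pseudo-derivatives, and set out to determine how far the theory applies. His chain rule reduces the study of a composition $g\circ F$ to that of the convex function $g$. It assumes that the second order quotients of $g$ converge, and that their Mosco and pointwise limits agree.

The difficulty is to prove this convergence. In finite dimensions parabolic regularity gives a broad answer [24]. In infinite dimensions the standard examples are smooth functions, integral functionals [8, 16], and indicators of the polyhedric sets of Mignot [23] and Haraux [20]; see [13] for further examples and for the link with sensitivity analysis. These criteria do not cover the energies of fully nonlinear equations at nonsmooth solutions. There the Hessian may be degenerate, and it does not control the higher order terms.

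We show that a sign condition is enough. If a polynomial satisfies the inequality of the Hodge index theorem, then its higher order terms, which need not be small, cannot lower the Mosco limit. This gives twice pseudo-differentiability relative to the formal gradient (Theorem 3.4). It also gives a differentiability theorem for the solutions of the Euler equation, assuming that they exist and that the perturbation has finite energy for the linearized problem (Theorem 4.1).

Our main example is the complex Monge–Ampère equation $(\omega+dd^cu)^n=\mu$ on a compact Kähler manifold. When $\mu$ is a smooth volume form, the solution depends smoothly on $\mu$ by Yau's theorem [27] and the implicit function theorem. For weak solutions there is an extensive theory of continuity and stability [5, 7, 21, 22], but to our knowledge differentiability was not known. We prove it at every measure of finite energy, for bounded changes of density, in the energy seminorm and in $L^1(\mu)$ (Theorem 4.3). The measure may be singular and the solution unbounded. For the real equation under regularity assumptions on the data, see [11, 17].

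We then turn to the obstacle problem. Berman and Boucksom [4] proved that the energy of a plurisubharmonic envelope is differentiable in the obstacle. For regular compact sets we compute the second order term, at every continuous obstacle and in every $\mathcal C^2$ direction (Theorem 5.1). The derivative of the envelope solves a linear obstacle problem. In complex dimension one the equation is linear and this is a form of Mignot's theorem [23]. For sufficiently regular weights and directions supported in the bulk, the resulting Dirichlet integral is familiar as a limiting variance [3]. It follows that the equilibrium energy satisfies Cominetti's hypothesis at every point of any reflexive space of $\mathcal C^2$ weights, so that his calculus applies to it (§6).

Several ingredients come from earlier work. Our axioms are close to those of Boucksom and Jonsson [10]. Lemma 3.2 is a version of Błocki's iterated Cauchy–Schwarz argument [7]; see also [5, 10]. Linearization in an energy space attached to the solution appears in [12], and Dirichlet forms attached to nonsmooth mixed volumes appear in [26]. The use of an auxiliary Monge–Ampère equation in Proposition 4.2 follows the idea of [19]. The central new step is the one-sided estimate in Lemma 3.3.

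## 2. SOME DEFINITIONS AND KNOWN RESULTS

Throughout, $X$ is a reflexive Banach space. Functions $\Delta_t:X\to\overline{\mathbb R}$ *Mosco-converge* to $q$ as $t\downarrow0$ if, for every $\xi\in X$ and every sequence $t_i\downarrow0$,

$$
\begin{aligned}
&\text{(a)}\quad \liminf \Delta_{t_i}(\xi_i)\ge q(\xi)\quad\text{whenever }\xi_i\rightharpoonup\xi,\\
&\text{(b)}\quad \limsup \Delta_{t_i}(\xi_i)\le q(\xi)\quad\text{for some }\xi_i\to\xi .
\end{aligned}\tag{1}
$$

Let $f$ be closed, proper and convex, and let $x^*\in\partial f(x)$. Following [14], $f$ is *twice pseudo-differentiable* at $x$ relative to $x^*$ if the quotients

$$
\Delta_t(\xi)=\frac{f(x+t\xi)-f(x)-t\langle x^*,\xi\rangle}{t^2/2}
$$

Mosco-converge. The limit is denoted $f''_{x,x^*}$. The same definition is used for the compositions below. We say that (H) holds if, in addition, $f''_{x,x^*}$ is finite and is also the pointwise limit of $\Delta_t$. We shall use the following case of [14, Theorems 4.2 and 4.4].

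**Theorem 2.1** (Cominetti). *Let $Y$ be reflexive and let $F:Y\to X$ be of class $\mathcal C^2$, with $h\mapsto D^2F(y)hh$ weakly continuous. Let $g:X\to\mathbb R$ be convex and continuous, with $\partial g(x)=\{x^*\}$ at $x=F(y)$, and suppose that (H) holds there. Then $y^*=DF(y)^*x^*$ is the only pseudo-gradient of $g\circ F$ at $y$, the second order pseudo-derivative exists, and*

$$
(g\circ F)''_{y,y^*}(h)=g''_{x,x^*}(DF(y)h)+\langle x^*,D^2F(y)hh\rangle .
$$

We next collect what is needed from pluripotential theory. Let $(M,\omega)$ be a compact connected Kähler manifold of complex dimension $n$, with $\int_M\omega^n=1$. A quasi-plurisubharmonic function $u$ is *$\omega$-psh* if $\omega_u:=\omega+dd^cu\ge0$. Products of such currents are taken in the non-pluripolar sense [9].

The class $\mathcal E^1$ consists of the $\omega$-psh functions $u$ such that $\omega_u^n$ has mass one and integrates $u$. It is convex, contains the bounded $\omega$-psh functions, and is stable under maxima and addition of constants. The measures $\omega_u^n$ with $u\in\mathcal E^1$ are said to have *finite energy*.

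**Theorem 2.2.** *Let $a,b,u,v,u_0,\dots,u_n\in\mathcal E^1$.*

(a) *The product $\omega_{u_1}\wedge\dots\wedge\omega_{u_n}$ is a probability measure which integrates $u_0$. The expression*

$$
\sum_{j=0}^n\int u_j\,\omega_{u_0}\wedge\dots\wedge\omega_{u_{j-1}}\wedge\omega^{n-j}\tag{2}
$$

*is symmetric and affine in each variable, and*

$$
\int(a-b)(\omega_a-\omega_b)\wedge\omega_{u_2}\wedge\dots\wedge\omega_{u_n}\le0 .
$$

(b) *The measures $\omega_{\max(a,b)}\wedge\omega_u^{n-1}$ and $\omega_a\wedge\omega_u^{n-1}$ agree on $\{a>b\}$.*

(c) *If $\omega_v^n=\rho\,\omega_u^n$, then $\omega_v\wedge\omega_u^{n-1}\ge\rho^{1/n}\omega_u^n$.*

(d) *A probability measure $\mu$ has finite energy if and only if $\mathcal E^1\subset L^1(\mu)$. In that case the solution in $\mathcal E^1$ of $\omega_u^n=\mu$ is unique up to a constant, and there is $C_\mu$ such that*

$$
\int|a|\,d\mu\le C_\mu\Big(\int|a|\,\omega_a^n\Big)^{1/2}\qquad\text{for all }a\in\mathcal E^1\text{ with }\sup a=-1 .
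$$

For smooth functions, (a) is integration by parts. It extends to $\mathcal E^1$ by the strong continuity of mixed integrals [5], [6, §1]. For (b) and (c) see [9, §1] and [15], and for (d) see [18] and [5].

For a compact set $K\subset M$ and $\varphi\in\mathcal C(M)$, put

$$
\Pi\varphi=\sup\{v:\ v\text{ is }\omega\text{-psh and }v\le\varphi\text{ on }K\}.
$$

We call $K$ *regular* if $\Pi\varphi\in\mathcal C(M)$ for every $\varphi\in\mathcal C(M)$. The set $K=M$ is regular. The following facts are classical [2, 4].

**Theorem 2.3.** (a) *If $K$ is regular, then $\Pi\varphi$ is $\omega$-psh and $\omega_{\Pi\varphi}^n$ is carried by $K\cap\{\Pi\varphi=\varphi\}$.*

(b) *For continuous $\omega$-psh functions, $\omega_{u_1}\wedge\dots\wedge\omega_{u_n}$ is weakly continuous under uniform convergence of the $u_j$.*

## 3. PSEUDO-DERIVATIVES OF HODGE ENERGIES

Let $\mathcal P$ be a nonempty convex subset of a real vector space, let $Z=\operatorname{span}(\mathcal P-\mathcal P)$, and let $n\ge1$. Consider a symmetric function on $\mathcal P^{n+1}$ which is affine in each variable. After replacing $\mathcal P$ by $\{1\}\times\mathcal P$ and $Z$ by $\{0\}\times Z$, it extends uniquely to a symmetric multilinear form on $\operatorname{span}\mathcal P$. We write this form as a product $u_0u_1\cdots u_n$. No topology is involved.

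**Definition 3.1.** The polynomial $E(u)=u^{n+1}/(n+1)$ is a *Hodge energy* on $\mathcal P$ if, for every product $c$ of $n-1$ elements of $\mathcal P$, the bilinear form

$$
Q_c(z,z')=-zz'c
$$

is positive semidefinite on $Z$.

For any bilinear form we abbreviate $Q(z,z)$ to $Q(z)$. A Hodge energy is concave, since its second derivative at $u$ in the direction $z$ is $nz^2u^{n-1}$.

**Example 1.** By Theorem 2.2(a), formula (2) defines a Hodge energy on $\mathcal E^1$, the *Monge–Ampère energy*. For $z\in Z$ one has

$$
z\,u_1\cdots u_n=\int z\,\omega_{u_1}\wedge\dots\wedge\omega_{u_n}.
$$

In particular $E$ is increasing, and $E(u+s)=E(u)+s$ for constants $s$.

From now on $E$ is a Hodge energy and $u\in\mathcal P$ is fixed. We set

$$
\ell(z)=zu^n,\qquad \mathcal D(z,z')=-zz'u^{n-1},\qquad R=\mathbb R_+(\mathcal P-u).
$$

Thus $\ell$ is the formal gradient of $E$ at $u$, and $R$ is a convex cone which spans $Z$. Let $\mathcal H$ be the Hilbert space obtained by completing $Z/\{z:\mathcal D(z)=0\}$ for the scalar product $\mathcal D$. We use the same letter for an element of $Z$ and for its class in $\mathcal H$.

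For $v\in\mathcal P$ define

$$
Q_j^v=Q_{v^ju^{n-1-j}}\quad(0\le j\le n-1),\qquad B^v=\sum_{j=0}^{n-1}Q_j^v,\qquad I(v)=B^v(v-u).
$$

Note that $Q_0^v=\mathcal D$. If $v=u+th$, factoring $v^n-u^n$ and $v^{n+1}-u^{n+1}-(n+1)(v-u)u^n$ gives

$$
zv^n-zu^n=-tB^v(h,z)\qquad(z\in Z),\tag{3}
$$

$$
G_t(h):=\frac{E(u)+t\ell(h)-E(v)}{t^2/2}=\frac2{n+1}\sum_{j=0}^{n-1}(n-j)\,Q_j^v(h).\tag{4}
$$

The coefficients in (4) add up to $n$, and they lie between $2/(n+1)$ and $2$.

We first study the forms $Q_j^v$ on a fixed vector.

**Lemma 3.2.** *If $v_i\in\mathcal P$ and $I(v_i)\to0$, then $Q_j^{v_i}(z,z')\to\mathcal D(z,z')$ for all $j$ and all $z,z'\in Z$.*

*Proof.* The set $\mathcal P-u$ is convex and spans $Z$. By polarization it suffices to treat $z=z'=k=b-u$ with $b\in\mathcal P$.

Drop the index $i$ and put $e=v-u$. For $p+j\le n-1$ and $c=b^pv^ju^{n-1-p-j}$, set

$$
\alpha_{p,j}=Q_c(k),\qquad\beta_{p,j}=Q_c(e).
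$$

The numbers $\alpha_{p,0}$ do not depend on $i$, and $\beta_{0,j}\le I(v)\to0$.

Let $p+j\le n-2$ and $c'=b^pv^ju^{n-2-p-j}$. Then

$$
\begin{aligned}
\alpha_{p,j+1}-\alpha_{p,j}&=-k^2ec'=Q_{bc'}(k,e)-Q_{uc'}(k,e),\\
\beta_{p+1,j}-\beta_{p,j}&=-ke^2c'=Q_{vc'}(k,e)-Q_{uc'}(k,e).
\end{aligned}
$$

The Cauchy–Schwarz inequality yields

$$
|\alpha_{p,j+1}-\alpha_{p,j}|\le(\alpha_{p+1,j}\beta_{p+1,j})^{1/2}+(\alpha_{p,j}\beta_{p,j})^{1/2},\tag{5}
$$

$$
|\beta_{p+1,j}-\beta_{p,j}|\le(\alpha_{p,j+1}\beta_{p,j+1})^{1/2}+(\alpha_{p,j}\beta_{p,j})^{1/2}.\tag{6}
$$

Let $m$ be the largest of all the $\alpha_{p,j}$ and $\beta_{p,j}$, and suppose that $m\to\infty$ along a subsequence. Induction on $j$ in (5) shows that every $\alpha_{p,j}/m$ tends to $0$. Induction on $p$ in (6) shows the same for every $\beta_{p,j}/m$. This contradicts the definition of $m$.

Hence $m$ is bounded. Induction on $p$ in (6) now gives $\beta_{p,j}\to0$ for all $p,j$. Then (5) gives $\alpha_{0,j}\to\alpha_{0,0}=\mathcal D(k)$. $\square$

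The next lemma deals with vectors which move together with the forms. Here $Q_j^v(h)-\mathcal D(h)$ need not tend to zero.

**Lemma 3.3.** *Let $t_i\downarrow0$ and $v_i=u+t_ih_i\in\mathcal P$. Suppose that $B^{v_i}(h_i)$ is bounded and that $h_i\rightharpoonup w$ in $\mathcal H$.*

(a) *For every $j$ one has $\liminf Q_j^{v_i}(h_i)\ge\mathcal D(w)$.*

(b) *If $\limsup B^{v_i}(h_i)\le n\mathcal D(w)$, then $h_i\to w$ in $\mathcal H$, $Q_j^{v_i}(h_i)\to\mathcal D(w)$ for every $j$, and $B^{v_i}(h_i,z)\to n\mathcal D(w,z)$ for every $z\in Z$.*

*Proof.* We omit the index $i$ and the superscript $v$. Since $I(v)=t^2B(h)\to0$, Lemma 3.2 applies. Since $h\in R$ and $R$ is convex, $w$ lies in the closure of $R$.

(a) Let $b\in\mathcal P$, $j\le n-2$ and $c'=v^ju^{n-2-j}$. Then

$$
Q_{j+1}(h,b-u)-Q_j(h,b-u)=-t\,h^2(b-u)c'=t\,Q_{bc'}(h)-t\,Q_j(h)\ge-t\,Q_j(h).
$$

The discarded term $tQ_{bc'}(h)$ need not be small, but it is nonnegative. Summing, we get $Q_j(h,b-u)\ge\mathcal D(h,b-u)-tB(h)$ for every $j$. Therefore

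$$
\liminf Q_j(h,k)\ge\mathcal D(w,k)\qquad(k\in R).\tag{7}
$$

From $Q_j(h)\ge2Q_j(h,k)-Q_j(k)$ and Lemma 3.2 we obtain

$$
\liminf Q_j(h)\ge2\mathcal D(w,k)-\mathcal D(k).
$$

Now let $k\in R$ tend to $w$.

(b) By (a) and the hypothesis, each $Q_j(h)$ tends to $\mathcal D(w)$. For $j=0$ this gives strong convergence. By (7) and Lemma 3.2, $\limsup Q_j(h-k)\le\mathcal D(w-k)$ for $k\in R$. Hence, for $z\in Z$,

$$
\limsup|Q_j(h,z)-\mathcal D(k,z)|=\limsup|Q_j(h-k,z)|\le\mathcal D(w-k)^{1/2}\mathcal D(z)^{1/2}.
$$

Let $k\to w$ and sum over $j$. $\square$

We can now state the general result. Here "cl" denotes the lower semicontinuous hull in $X$, and $\inf\emptyset=+\infty$.

**Theorem 3.4.** *Let $E$ be a Hodge energy on $\mathcal P$. Let $T:\mathcal P\to X$ be affine, with linear part also denoted $T$, and put*

$$
f=\operatorname{cl}\big[\xi\mapsto\inf\{-E(v):v\in\mathcal P,\ Tv=\xi\}\big].
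$$

*Let $u\in\mathcal P$ and $x=Tu$. Suppose that some $x^*\in X^*$ satisfies $\langle x^*,Tz\rangle=-\ell(z)$ for all $z\in Z$. Then $f$ is closed, proper and convex, $x^*\in\partial f(x)$, and $f$ is twice pseudo-differentiable at $x$ relative to $x^*$, with*

$$
f''_{x,x^*}=\operatorname{cl}\big[\xi\mapsto\inf\{n\mathcal D(k):k\in R,\ Tk=\xi\}\big].\tag{8}
$$

*Proof.* The function $f$ is convex because $E$ is concave. By (4), $f\ge-E(u)+\langle x^*,\cdot-x\rangle$, and equality holds at $x$. Thus $f$ is proper and $x^*\in\partial f(x)$. Moreover,

$$
\Delta_t=\operatorname{cl}\big[\xi\mapsto\inf\{G_t(h):u+th\in\mathcal P,\ Th=\xi\}\big].
$$

Denote the right-hand side of (8) by $q$.

If $k\in R$, then $u+tk\in\mathcal P$ for small $t$, and $G_t(k)$ is a polynomial in $t$ with constant term $n\mathcal D(k)$. Hence $\limsup\Delta_t(Tk)\le n\mathcal D(k)$. The upper epilimit along any sequence $t_i\downarrow 0$ is lower semicontinuous [1], so it is at most $q$. This proves (1)(b).

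To prove (1)(a), let $\xi_i\rightharpoonup\xi$. We may suppose that $\Delta_{t_i}(\xi_i)\to L<\infty$. Choose $h_i$ with

$$
v_i=u+t_ih_i\in\mathcal P,\qquad\|Th_i-\xi_i\|\to0,\qquad\limsup G_{t_i}(h_i)\le L.
$$

By (4), $B^{v_i}(h_i)$ is bounded, and hence so is $\mathcal D(h_i)$. Along a subsequence $h_i\rightharpoonup w$ in $\mathcal H$. Lemma 3.3(a) and (4) give $L\ge n\mathcal D(w)$.

Finally, $(h_i,Th_i)\rightharpoonup(w,\xi)$ in $\mathcal H\times X$. Mazur's lemma provides $k_m\in R$ with $k_m\to w$ and $Tk_m\to\xi$ strongly. Therefore $q(\xi)\le n\mathcal D(w)\le L$. $\square$

**Example 2.** Take $X=L^p(M,\omega^n)$ with $1<p<\infty$, and let $f=-E$ on $\mathcal E^1$ and $f=+\infty$ elsewhere. This function is closed [5]. By Theorem 3.4 it is twice pseudo-differentiable at $u$ relative to $-\rho$ whenever $u\in\mathcal E^1$ and $\omega_u^n=\rho\,\omega^n$ with $\rho\in L^{p/(p-1)}$. The density need not be continuous or positive.

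*Remark.* Theorem 3.4 does not come from a Taylor expansion in $\mathcal H$. On the nonnegative cone of $L^3(0,1)$ take $E(u)=-\frac13\int u^3$, $u=1$ and $h_t=t^{-2}\mathbf 1_{(0,t^5)}$. Then $\mathcal D(h_t)\to0$, while $G_t(h_t)\to2/3$.

## 4. PERTURBED EQUATIONS

For a linear form $\lambda$ on $Z$ put

$$
\|\lambda\|=\sup\{\lambda(z):\mathcal D(z)\le1\}\in[0,+\infty].
$$

Thus $\|\lambda\|<\infty$ means that $\lambda\in\mathcal H^*$. We regard $v^n$ as the linear form $z\mapsto zv^n$. The next result plays the role of an inverse function theorem for the map $v\mapsto v^n$.

**Theorem 4.1.** *Let $E$ be a Hodge energy and let $t_i\downarrow0$. Suppose that $v_i\in\mathcal P$ satisfy $v_i^n=u^n+t_i\lambda_i$ on $Z$.*

(a) *If $\lambda_i\to\lambda$ in $\mathcal H^*$, then $(v_i-u)/t_i$ converges strongly in $\mathcal H$ to the unique solution $w$ of*

$$
n\mathcal D(w,z)=-\lambda(z)\qquad(z\in Z).\tag{9}
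$$

(b) *If $\lambda_i=\lambda$ for all $i$, where $\lambda$ is any linear form, then $I(v_i)/t_i^2\to\|\lambda\|^2/n$ in $[0,+\infty]$.*

*Proof.* Put $h_i=(v_i-u)/t_i$ and $B_i=B^{v_i}$. By (3),

$$
B_i(h_i,z)=-\lambda_i(z)\qquad(z\in Z).\tag{10}
$$

(a) Taking $z=h_i$ and using $\mathcal D\le B_i$, we get $B_i(h_i)\le\|\lambda_i\|^2$. Consider any subsequence along which $h_i$ converges weakly, say to $w$. Then $B_i(h_i)=-\lambda_i(h_i)\to-\lambda(w)$. By (10) and Lemma 3.2, for $z\in Z$,

$$
0\le\lim B_i(h_i-z)=-\lambda(w)+2\lambda(z)+n\mathcal D(z).
$$

Letting $z\to w$ gives $\lim B_i(h_i)=-\lambda(w)\le n\mathcal D(w)$.

By Lemma 3.3(b), $h_i\to w$ strongly along the subsequence, and (10) passes to the limit to give (9). Since (9) determines $w$, the whole sequence converges.

(b) We have $I(v_i)/t_i^2=B_i(h_i)$. If $\|\lambda\|<\infty$, this tends to $n\mathcal D(w)=\|\lambda\|^2/n$ by the proof of (a). Conversely, suppose that $B_i(h_i)\le C$ along a subsequence. Then (10) and Lemma 3.2 give

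$$
\lambda(z)^2\le C\lim B_i(z)=Cn\mathcal D(z),
$$

so that $\|\lambda\|<\infty$. $\square$

For the rest of this section $\mathcal P=\mathcal E^1$, $u\in\mathcal E^1$ and $\mu=\omega_u^n$. Then

$$
\mathcal D(z,z')=-\int z\,dd^cz'\wedge\omega_u^{n-1},
$$

and the constants are null for $\mathcal D$. To apply Theorem 4.1 we need to know that bounded densities of mean zero define elements of $\mathcal H^*$.

**Proposition 4.2.** *If $z\in Z$, then $z_+=\max(z,0)$ belongs to $Z$ and $\mathcal D(z_+)\le\mathcal D(z)$. Moreover, there is a constant $C$, depending on $\mu$, such that*

$$
\int|z-\ell(z)|\,d\mu\le C\,\mathcal D(z)^{1/2}\qquad(z\in Z).\tag{11}
$$

*Proof.* Since $\mathcal E^1$ is convex, we may suppose after scaling that $z=a-b$ with $a,b\in\mathcal E^1$. Then $z_+=\max(a,b)-b$ and $z_-=\max(a,b)-a$ belong to $Z$. By Theorem 2.2(b),

$$
\mathcal D(z_+,z_-)=-\int z_+\,(\omega_{\max(a,b)}-\omega_a)\wedge\omega_u^{n-1}=0.
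$$

Thus $\mathcal D(z)=\mathcal D(z_+)+\mathcal D(z_-)$, which proves the first assertion.

To prove (11), subtract a constant so that $0$ is a $\mu$-median of $z$. As $\mu\{z>0\}\le\frac12$, there is a Borel function $\rho$ with

$$
0\le\rho\le2,\qquad\int\rho\,d\mu=1,\qquad\rho=2\ \text{ on }\{z>0\}.
$$

By Theorem 2.2(d) there is $v\in\mathcal E^1$ with $\omega_v^n=\rho\mu$ and $\sup v=-1$. The inequality in that statement gives $\int|v|\,d\mu\le C_\mu(2\int|v|\,d\mu)^{1/2}$, so $\int|v|\,d\mu\le2C_\mu^2$. By (3),

$$
\mathcal D(v-u)\le I(v)=\int(v-u)(1-\rho)\,d\mu\le2C_\mu^2+\int|u|\,d\mu=:C_1 .
$$

The constant $C_1$ does not depend on $z$. Theorem 2.2(c) now yields

$$
2^{1/n}\!\int z_+\,d\mu\le\int z_+\,\omega_v\wedge\omega_u^{n-1}
=\int z_+\,d\mu-\mathcal D(z_+,v-u)\le\int z_+\,d\mu+\big(C_1\mathcal D(z)\big)^{1/2}.
$$

This bounds $\int z_+\,d\mu$ by a multiple of $\mathcal D(z)^{1/2}$. The same argument applies to $-z$, and $\int|z-\ell(z)|\,d\mu\le2\int|z|\,d\mu$. $\square$

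By (11), the map $z\mapsto z-\ell(z)$ extends to a bounded operator $J:\mathcal H\to L^1(\mu)$.

**Theorem 4.3.** *Let $\mu=\omega_u^n$ be any probability measure of finite energy. Let $\xi_t\to\xi$ in $L^\infty(\mu)$ as $t\to0$, with $\int\xi_t\,d\mu=0$. For small $|t|$ let $u_t\in\mathcal E^1$ be the solution of*

$$
(\omega+dd^cu_t)^n=(1+t\xi_t)\,\mu,\qquad\int(u_t-u)\,d\mu=0 .
$$

*Then, as $t\to0$, the quotient $(u_t-u)/t$ converges to $w$ in $\mathcal H$ and to $Jw$ in $L^1(\mu)$. Here $w\in\mathcal H$ is the unique weak solution of*

$$
n\,dd^cw\wedge\omega_u^{n-1}=\xi\mu,
$$

*that is, $n\mathcal D(w,z)=-\int z\xi\,d\mu$ for all $z\in Z$. The map $\xi\mapsto w$ is linear and bounded.*

*Proof.* The solutions exist and are unique by Theorem 2.2(d). Put $\lambda_t(z)=\int z\xi_t\,d\mu$ and $\lambda(z)=\int z\xi\,d\mu$. The densities have mean zero, so (11) gives

$$
\|\lambda\|\le C\|\xi\|_\infty,\qquad\|\lambda_t-\lambda\|\le C\|\xi_t-\xi\|_\infty .
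$$

Theorem 4.1(a) gives convergence in $\mathcal H$ as $t\downarrow0$. Replacing $(t,\xi_t)$ by $(-t,-\xi_t)$ gives the same limit as $t\uparrow0$. Applying $J$ gives convergence in $L^1(\mu)$. $\square$

**Corollary 4.4.** *Let $\mu_0,\mu_1$ be probability measures of finite energy, possibly mutually singular. Let $u_s\in\mathcal E^1$ solve $\omega_{u_s}^n=\mu_s:=(1-s)\mu_0+s\mu_1$, with $\int u_s\,d\mu_{1/2}=0$. Then $s\mapsto u_s\in L^1(\mu_{1/2})$ is differentiable at every $s\in(0,1)$.*

*Proof.* For $0<s<1$ we have $\mu_1-\mu_0=\xi\mu_s$ with $\xi$ bounded, and so $\mu_{s+t}=(1+t\xi)\mu_s$. The norms of $L^1(\mu_s)$ and $L^1(\mu_{1/2})$ are equivalent. Apply Theorem 4.3 at $\mu_s$ and subtract from each quotient its $\mu_{1/2}$-mean. $\square$

*Remark.* At $s=0$, Theorem 4.1 gives an exact alternative. Either $\|\mu_1-\mu_0\|<\infty$ and $u_s$ has a right derivative in the space $\mathcal H$ attached to $u_0$, or $I(u_s)/s^2\to\infty$. We also point out that $\mathcal D$ may be degenerate. Our results say nothing about the quotients on an open set where $\omega_u^{n-1}$ vanishes.

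## 5. DERIVATIVES OF ENVELOPES

We now take for $\mathcal P$ the set of continuous $\omega$-psh functions. The corresponding space $Z$ contains $\mathcal C^2(M)$. The first paragraph of the proof of Proposition 4.2 shows that it is stable under $z\mapsto z_+$, and that $\mathcal D(z_+)\le\mathcal D(z)$.

Fix a regular compact set $K$ and $\varphi\in\mathcal C(M)$, and put

$$
u=\Pi\varphi,\qquad\mu=\omega_u^n,\qquad N=K\cap\{u=\varphi\}.
$$

For $\chi\in Z$, let $\mathcal K(\chi)$ be the set of limits in $\mathcal H$ of sequences $z_m\in Z$ such that

$$
z_m\le\chi\ \text{ on }N,\qquad\int(\chi-z_m)\,d\mu\to0.\tag{12}
$$

This is the weak form of the conditions "$w\le\chi$ on the contact set, and $w=\chi$ $\mu$-almost everywhere". The set $\mathcal K(\chi)$ is closed and convex, and it contains $\chi$. Hence the linear obstacle problem

$$
\text{Minimize }\{\mathcal D(w):w\in\mathcal K(\chi)\}\tag{13}
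$$

has a unique solution, which we denote $w_\chi$.

**Theorem 5.1.** *Let $K$ be regular, $\varphi\in\mathcal C(M)$ and $\chi\in Z$. Put $u_t=\Pi(\varphi+t\chi)$ and $\mu_t=\omega_{u_t}^n$. Then, as $t\downarrow0$:*

(a) *$(u_t-u)/t\to w_\chi$ strongly in $\mathcal H$;*

(b) *$t^{-1}\int z\,d(\mu_t-\mu)\to-n\mathcal D(w_\chi,z)$ for every $z\in Z$;*

(c) *the equilibrium energy has the expansion*

$$
E(\Pi(\varphi+t\chi))=E(\Pi\varphi)+t\int\chi\,d\mu-\frac{nt^2}2\,\mathcal D(w_\chi)+o(t^2).
$$

*Proof.* Write $h_t=(u_t-u)/t$ and $B_t=B^{u_t}$. The operator $\Pi$ is concave, increasing, and commutes with the addition of constants. Hence $|h_t|\le\|\chi\|_\infty$, and $h_t$ increases pointwise to a bounded function $h_0$ as $t\downarrow0$. Also $h_t\le\chi$ on $N$.

By Theorem 2.3(a), $\mu$ is carried by $N$, and

$$
0\le\varphi-u=t(h_t-\chi)\le2t\|\chi\|_\infty\quad\text{on }\operatorname{supp}\mu_t\subset K.\tag{14}
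$$

*Step 1: energy bounds.* By (3) and (14),

$$
B_t(h_t,\chi-h_t)=\frac1t\int(\chi-h_t)\,d(\mu-\mu_t)\ge\frac1t\,\ell(\chi-h_t)\ge0.\tag{15}
$$

Together with the Cauchy–Schwarz inequality this gives

$$
B_t(h_t)\le B_t(h_t,\chi)\le B_t(\chi).\tag{16}
$$

Since $I(u_t)=\int(u_t-u)\,d(\mu-\mu_t)\le2t\|\chi\|_\infty$, Lemma 3.2 shows that $B_t(\chi)$ stays bounded as $t\downarrow0$. So $B_t(h_t)$ is bounded, and $\ell(\chi-h_t)=O(t)$ by (15).

For $z\in Z$, dominated convergence gives

$$
\mathcal D(h_t,z)\to-\int h_0\,dd^cz\wedge\omega_u^{n-1}.
$$

Thus $h_t$ converges weakly in $\mathcal H$ to some $w$. Mazur's lemma shows that $w\in\mathcal K(\chi)$.

*Step 2: the derivative of the measure.* We claim that

$$
B_t(h_t,z)\to n\mathcal D(w,z)\qquad(z\in Z).\tag{17}
$$

For $b\in\mathcal P$ and $0\le j\le n-1$ put

$$
A_j(b)=\int h_t\,\omega_b\wedge\omega_{u_t}^j\wedge\omega_u^{n-1-j}.
$$

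For $j\le n-2$, the Hodge property gives $A_{j+1}(b)-A_j(b)=t\,h_t^2\,b\,u_t^ju^{n-2-j}\le0$. Hence

$$
A_j(b)\le A_0(b)\le\int h_0\,\omega_b\wedge\omega_u^{n-1}.
$$

On the other hand, $h_t\ge h_s$ for $t<s$, and $h_s$ is continuous. Theorem 2.3(b) therefore gives

$$
\liminf_{t\downarrow0}A_j(b)\ge\int h_s\,\omega_b\wedge\omega_u^{n-1}.
$$

Letting $s\downarrow0$, we see that $A_j(b)$ converges to a limit independent of $j$. Since $Q_j^{u_t}(h_t,b-u)=A_j(u)-A_j(b)$, this quantity has the same limit as $\mathcal D(h_t,b-u)$. The vectors $b-u$ span $Z$, so (17) follows.

If $z\in Z$ vanishes near $N$, then by (14) and compactness it vanishes on $\operatorname{supp}\mu_t$ for small $t$. By (3) and (17),

$$
\mathcal D(w,z)=0\quad\text{whenever }z\in Z\text{ vanishes near }N.\tag{18}
$$

*Step 3: a variational inequality.* We claim that

$$
\mathcal D(w,\chi-w')\le0\qquad(w'\in\mathcal K(\chi)).\tag{19}
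$$

Take $z_m\to w'$ as in (12), and put $\zeta_m=(\chi-z_m+1/m)_+$. Near $N$ this function equals $\chi-z_m+1/m$. Hence $\ell(\zeta_m)\to0$, and (18) gives

$$
\mathcal D(w,\zeta_m)=\mathcal D(w,\chi-z_m).
$$

Since $\mathcal D(\zeta_m)\le\mathcal D(\chi-z_m)$, a subsequence of $\zeta_m$ converges weakly to some $\zeta\in\mathcal H$. Then $\mathcal D(w,\zeta)=\mathcal D(w,\chi-w')$.

For fixed $t>0$, the positivity of $\zeta_m$ gives

$$
\mathcal D(h_t,\zeta_m)=\frac1t\int\zeta_m\,(\omega_u-\omega_{u_t})\wedge\omega_u^{n-1}\le\frac1t\,\ell(\zeta_m).
$$

Let first $m\to\infty$ and then $t\downarrow0$. We obtain $\mathcal D(w,\zeta)\le0$, which is (19).

*Step 4: conclusion.* By (16), (17), and (19) with $w'=w$,

$$
\limsup B_t(h_t)\le n\mathcal D(w,\chi)\le n\mathcal D(w).
$$

Lemma 3.3(b), applied along arbitrary sequences $t_i\downarrow0$, shows that $h_t\to w$ strongly. It also shows that $B_t(h_t)$ and $G_t(h_t)$ both tend to $n\mathcal D(w)$. In particular $\mathcal D(w,\chi)=\mathcal D(w)$.

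Thus (19) becomes $\mathcal D(w,w'-w)\ge0$ for all $w'\in\mathcal K(\chi)$, which means that $w=w_\chi$. This proves (a), and (b) follows from (3) and (17).

The left-hand side of (15) now tends to $0$, so $\ell(\chi-h_t)=o(t)$. By (4),

$$
\frac{E(u)+t\ell(\chi)-E(u_t)}{t^2/2}=\frac2t\,\ell(\chi-h_t)+G_t(h_t),\tag{20}
$$

and the right-hand side tends to $n\mathcal D(w_\chi)$. This proves (c). $\square$

*Remark.* No regularity of the contact set and no strict complementarity were used. Only one-sided derivatives are asserted, since the solution of (13) need not be linear in $\chi$.

## 6. CHAIN RULE AND OPTIMALITY CONDITIONS

We finish by placing the equilibrium energy within the calculus of [14]. Let $K$ be regular, and let $X$ be a reflexive space continuously embedded in $\mathcal C^2(M)$, for instance the Sobolev space $H^s(M)$ with $s>n+2$. Put $g=-E\circ\Pi$ on $X$.

**Theorem 6.1.** *The function $g$ is convex and continuous. At every $\varphi\in X$ one has $\partial g(\varphi)=\{-\mu\}$, where $\mu=\omega_{\Pi\varphi}^n$. Moreover $g$ is twice pseudo-differentiable at $\varphi$, condition (H) holds, and*

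$$
g''_{\varphi,-\mu}(\chi)=n\min\{\mathcal D(w):w\in\mathcal K(\chi)\}.
$$

*Proof.* Both $E$ and $\Pi$ are concave, increasing, and commute with the addition of constants. So $g$ is convex, and Lipschitz for the uniform norm. By Theorem 5.1(c), its Gâteaux derivative is $-\mu$, and $\Delta_t$ converges pointwise to $q(\chi)=n\mathcal D(w_\chi)$. Only (1)(a) remains to be proved.

By (20), (15), (16) and the inequality $G_t\le2B_t$, for all $t>0$ and $\chi\in X$,

$$
0\le\Delta_t(\chi)\le2B_t(h_t,\chi)\le2B_t(\chi)\le C\|\chi\|_\infty\|\chi\|_{\mathcal C^2}.\tag{21}
$$

The last inequality holds with $C$ depending only on $(M,\omega)$. Indeed, $\pm dd^c\chi$ is bounded by a multiple of $\|\chi\|_{\mathcal C^2}\,\omega$, and all mixed measures have mass one.

Let $t_i\downarrow0$ and $\chi_i\rightharpoonup\chi$ in $X$. The sequence is bounded in $\mathcal C^2(M)$ and converges pointwise, hence uniformly. For $0<\theta<1$, convexity gives

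$$
\Delta_{t_i}(\theta\chi)\le\theta\,\Delta_{t_i}(\chi_i)+(1-\theta)\,\Delta_{t_i}\Big(\frac\theta{1-\theta}(\chi-\chi_i)\Big).
$$

The last term tends to $0$ by (21). Since $q$ is positively homogeneous of degree two, we get $\theta q(\chi)\le\liminf\Delta_{t_i}(\chi_i)$. Now let $\theta\uparrow1$. $\square$

**Corollary 6.2.** *Let $Y$ be reflexive and let $F:Y\to X$ be of class $\mathcal C^2$, with $h\mapsto D^2F(y)hh$ weakly continuous. Put $\varphi=F(y)$ and $y^*=-DF(y)^*\mu$. Then $g\circ F$ is twice pseudo-differentiable at $y$ relative to $y^*$, and*

$$
(g\circ F)''_{y,y^*}(h)=n\mathcal D(w_{DF(y)h})-\int D^2F(y)hh\,d\mu.\tag{22}
$$

(a) *If $y$ is a local minimum of $g\circ F$, then $y^*=0$ and (22) is nonnegative for all $h$.*

(b) *If $Y$ is finite dimensional, $y^*=0$, and (22) is positive for all $h\ne0$, then $y$ is a strict local minimum.*

*Proof.* Formula (22) follows from Theorems 2.1 and 6.1. Assertions (a) and (b) are then the necessary and the sufficient conditions of [14, Theorem 5.1]. $\square$
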